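\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\He}{\mathrm{He}}
\newcommand{\SRor}{SR_{\mathrm{or}}}

\begin{document}
\title{The price of the mean constraint in continuous-time mean--variance reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately an investor who learns an unknown drift from $n$ episodes can meet the expected-wealth target of mean--variance optimization. The market has one risky asset with constant Sharpe ratio $\rho$ and known volatility. The horizon is one, and trading is continuous and unconstrained. For every learner and Lebesgue-almost every $\rho$, a target error of order $O_p(n^{-\gamma})$, conditional on the training data, caps the asymptotic squared Sharpe ratio at $\sum_{j\ge\lceil2\gamma\rceil}\rho^{2j}/j!$. Explicit portfolios attain this cap for every $\rho\ne0$. Thus any improvement on the rate $n^{-1/2}$ causes a permanent loss of Sharpe ratio, and each further half-power of $n$ costs one more term of the exponential series. On every step we find the sharp constants, in mean square and almost surely. The conflict disappears when the error is averaged over the training data. Among learners whose expected absolute wealth is subexponential in $n$, uniformly over markets, the optimal exponential decay rate of the worst averaged error over $|\rho|\ge\rho_0$ is $\pi^2\rho_0^2/8$. Every smaller rate is compatible with convergence to the oracle Sharpe ratio.
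\end{abstract}

\section{Introduction}

The mean--variance investor of Markowitz (1952) minimizes the variance of terminal wealth subject to a prescribed mean. In continuous time, Zhou and Li (2000) enforce this constraint by a Lagrange multiplier that depends on the drift. As the drift is hard to estimate (Merton, 1980), an investor who learns from data has two tasks: to approach the best Sharpe ratio, and to deliver the promised mean.

Reinforcement learning (RL) algorithms address the second task by updating the multiplier from realized wealth, following Wang and Zhou (2020). Huang, Jia and Zhou (2024) prove convergence and a sublinear Sharpe-ratio regret for such an algorithm. The closest work to ours is Chen, Yu and Zhao (2026), whose actor--critic policy also runs a Bayesian filter inside each episode. In a stationary market and with suitable step sizes, they obtain a Sharpe-ratio gap of order $O_p(\log\log n/n)$. For the constraint they prove that the multiplier converges almost surely, without a rate.

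The filter in their policy raises a question. A portfolio that responds to the returns of the current episode can correct for errors in the training data, so the estimation rate $n^{-1/2}$ need not limit the accuracy of its mean. How far can their guarantee for the constraint be improved, and what happens to their guarantee for the Sharpe ratio?

This work answers both questions in the same one-asset Black--Scholes market, for arbitrary randomized learners. We normalize the horizon to one. The contributions are the following.
\begin{itemize}
\item First, we identify the attainable pairs of error rate and Sharpe ratio. For almost every $\rho$, a conditional target error $o_p(n^{-k/2})$ removes the first $k$ terms from the oracle's squared Sharpe ratio $e^{\rho^2}-1=\sum_{j\ge1}\rho^{2j}/j!$. A closed-form portfolio loses exactly these terms and has error $O_p(n^{-(k+1)/2})$. In particular, no modification of the algorithm of Chen, Yu and Zhao can keep its limiting Sharpe ratio and reach error $o_p(n^{-1/2})$ on a set of markets of positive measure.

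\item Second, we compute the exact trade-off on each step, again for almost every $\rho$. Hermite polynomials determine the mean-square constant. Chebyshev polynomials determine the almost-sure constant, where a factor $(\log\log n)^{k/2}$ is unavoidable.

\item Third, we show that the constraint can be met on average over the training data with exponentially small error, at no cost in the limiting Sharpe ratio. Under a subexponential bound on expected absolute wealth, the sharp exponent over $|\rho|\ge\rho_0$ is $\pi^2\rho_0^2/8$.
\end{itemize}

We are not aware of earlier lower bounds for the target error in this problem, but several of our tools have a history. The oracle Sharpe ratio is the bound of Hansen and Jagannathan (1991), which here coincides with that of Chapman and Robbins (1951). Removing low-order terms from a payoff is a projection off the basis of Bhattacharyya (1946). This device underlies projected scores (Waterman and Lindsay, 1996) and higher-order Neyman orthogonality (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). The passage from local Bayes risks to almost every parameter goes back to Le Cam (1953). Iterated-logarithm lower bounds go back to Farrell (1964); see Cheng and Zhang (2026) for a recent pathwise version for confidence intervals.

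The third contribution is related to the cost of bias reduction (Doss and Sethuraman, 1989; Derumigny and Schmidt-Hieber, 2023). Its proof uses the windows of Dolph (1946) and the multiplier technique of Fourier analysis and control theory (Koosis, 1988; Tenenbaum and Tucsnak, 2007). It also solves Stein's equation, in the spirit of the Mills-ratio estimator of a reciprocal mean used by Andrews and Armstrong (2017).

Section~2 describes the market and the learners. Section~3 gives the trade-off between conditional accuracy and Sharpe ratio. Section~4 treats the averaged constraint, and Section~5 concludes. All proofs are in the Appendix.

\section{Learning Formulation}

\subsection{Classical Benchmark}

Let $Y_t=\rho t+W_t$, $0\le t\le1$, be the cumulative excess return of the risky asset divided by its volatility $\sigma$. Here $W$ is a Brownian motion and $\rho\in\R$ is the Sharpe ratio of the asset. The volatility is treated as known, since quadratic variation reveals it. For a general horizon $T$, replace $\rho$ by $\rho\sqrt T$ throughout.

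A discounted position $u_t$ generates the discounted wealth $dX_t=\sigma u_t\,dY_t$ with $X_0=x_0$. Given a target $z>x_0$, we work with the normalized gain
\[
g=\frac{X_1-x_0}{z-x_0},
\]
so that the mean constraint reads $\E g=1$. If $\rho\neq0$ is known, the optimal gain and its Sharpe ratio are
\begin{equation}\label{eq:oracle}
g^*=\frac{1-e^{-\rho Y_1-\rho^2/2}}{1-e^{-\rho^2}},\qquad \SRor=\sqrt{e^{\rho^2}-1}.
\end{equation}
We write
\[
q_j(\rho)=\frac{\rho^{2j}}{j!},\qquad S_k(\rho)=\sum_{j\ge k}q_j(\rho),
\]
and omit the argument when it is $\rho$. Thus $\SRor^2=S_1$.

\subsection{Learners and Target Error}

Under $\PP_\rho$, the episodes $Y^{(1)},Y^{(2)},\dots$ are independent copies of $Y$. The investor also has independent random seeds $U_0,U_1,\dots$, which are independent of the returns and whose laws do not depend on $\rho$. The history $\F_n$ is generated by $U_0$ and $(Y^{(i)},U_i)_{i\le n}$. Put $Z_i=Y_1^{(i)}$ and $m_n=n^{-1}\sum_{i\le n}Z_i$. For a fixed history, $\E_r^n$ denotes expectation over episode $n+1$ and its seed when the Sharpe ratio of the asset is $r$.

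\begin{definition}\label{def:learner}
A \emph{learner} is a sequence of gains $g_n$, each a measurable function of the history $\F_n$ and of $(Y^{(n+1)},U_{n+1})$, such that for every history
\[
\E^n_rg_n^2<\infty\quad\text{for all }r\in\R,\qquad \E^n_0g_n=0.
\]
\end{definition}

The last condition is the budget constraint: trading has no expected gain in a market without a risk premium. The definition covers all square-integrable self-financing portfolios, including those that filter or randomize within the episode. It also covers the exploratory wealth of Chen, Yu and Zhao (2026).\footnote{Given the history, their $X_1-w$ is a multiple of the stochastic exponential of $-\int M\,dY-\int\sqrt V\,dB$. Here $M_t$ is affine in $Y_t$, $V$ is deterministic, and $B$ is an independent Brownian motion. This is a martingale under $\PP_0$ by the Bene\v s criterion. Its second moment is finite because the Riccati equation in their Section~4.2 does not explode: in their notation and in the time $\log(R_t/R_T)$, the function $A=RA_H$ solves $A'=A^2-(1+4a)A+2a^2$, $A(0)=0$, with $0<a<1$, and so stays in $[0,1)$.}

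For a fixed history define
\[
F_n(r)=\E^n_rg_n-1,\qquad v_n(r)=\E^n_rg_n^2-(\E^n_rg_n)^2,\qquad SR_n(r)=\frac{1+F_n(r)}{\sqrt{v_n(r)}}.
\]
If $v_n(r)=0$, then $g_n=0$ and we set $SR_n(r)=0$. Under $\PP_\rho$, the \emph{target error} and the Sharpe ratio of the learned portfolio are
\[
D_n=F_n(\rho)=\frac{\E_\rho[X_1^{(n+1)}\mid\F_n]-z}{z-x_0},\qquad SR_n=SR_n(\rho).
\]
The next lemma links the two quantities.

\begin{lemma}\label{lem:chaos}
Fix a history and $r\in\R$. Then $F_n(r+h)=\sum_{j\ge0}c_jh^j$ for all real $h$, where
\begin{equation}\label{eq:chaos}
\sum_{j\ge1}j!\,c_j^2\le v_n(r),\qquad \sum_{j\ge1}c_j(-r)^j=-\bigl(1+F_n(r)\bigr).
\end{equation}
\end{lemma}

By the Cauchy--Schwarz inequality, Lemma~\ref{lem:chaos} gives $SR_n^2\le S_1$. If $c_1,\dots,c_k$ vanish, it gives $SR_n^2\le S_{k+1}$. The coefficient $c_j$ is both the loading of the gain on the $j$th Hermite polynomial of the return and the $j$th-order sensitivity of its mean to the drift. A portfolio therefore cannot become insensitive to estimation error without giving up sources of expected return.

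\section{Target Accuracy and Sharpe Ratio}

\subsection{Attainable Rates}

\begin{theorem}\label{thm:rates}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For every learner and Lebesgue-almost every $\rho$, if $n^{k/2}D_n\to0$ in $\PP_\rho$-probability, then
\[
\PP_\rho\bigl(SR_n>\sqrt{S_{k+1}}+\varepsilon\bigr)\to0\qquad\text{for all }\varepsilon>0.
\]
\item[(ii)] There is a learner such that, for every $\rho\ne0$, $D_n=O_p(n^{-(k+1)/2})$ and $SR_n\to\sqrt{S_{k+1}}$ almost surely.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rates} shows that the best limiting Sharpe ratio compatible with $D_n=O_p(n^{-\gamma})$ is the step function $\sqrt{S_{\lceil2\gamma\rceil}}$. The first step, $0<\gamma\le1/2$, is attained in Theorem~\ref{thm:constants} below. Part~(i) requires no uniformity in $\rho$. Its null set cannot be removed, because a learner may always play the oracle portfolio of one fixed market. Table~\ref{tab:steps} evaluates the steps for three of the markets simulated by Chen, Yu and Zhao (2026).

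\begin{table}[ht]
\centering
\caption{Best limiting Sharpe ratio with target error $O_p(n^{-\gamma})$.}\label{tab:steps}
\begin{tabular}{cccc}
\toprule
$\rho$ & $0<\gamma\le1/2$ & $1/2<\gamma\le1$ & $1<\gamma\le3/2$\\
\midrule
0.4 & 0.417 & 0.116 & 0.027\\
0.8 & 0.947 & 0.506 & 0.227\\
1.4 & 2.470 & 2.035 & 1.489\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharp Constants}

We next describe the Sharpe ratios between two steps. For $\rho\ne0$, let
\[
V_k(\alpha,\rho)=\frac{\alpha^2}{q_k}+\frac{(1-\alpha)^2}{S_{k+1}}.
\]
This is the least variance of a unit expected gain that draws a share $\alpha$ from the $k$th Hermite polynomial and the rest from higher ones. It is strictly decreasing in $\alpha$ on $(-\infty,q_k/S_k]$. It equals $1/S_{k+1}$ at $\alpha=0$ and $1/S_k$ at $\alpha=q_k/S_k$. For $s\in I_k(\rho):=(\sqrt{S_{k+1}},\sqrt{S_k}\,]$, let $\alpha_k$ be the smaller root of $V_k=s^{-2}$, and set
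\[
\alpha_k(s,\rho)=\frac{q_k-\sqrt{q_kS_{k+1}(S_k/s^2-1)}}{S_k},\qquad
\beta_k(s,\rho)=\frac{\alpha_k(s,\rho)}{|\rho|^k}>0.
\]
Finally, put $\ell_n=\sqrt{2\log\log n/n}$ for $n\ge3$.

\begin{theorem}\label{thm:constants}
Let $k\ge1$. For every learner and Lebesgue-almost every $\rho$, the following hold.
\begin{enumerate}
\item[(i)] If $s\in I_k(\rho)$ and $\PP_\rho(SR_n<s-\varepsilon)\to0$ for all $\varepsilon>0$, then
\[
\limsup_{n\to\infty}n^k\,\E_\rho D_n^2\ge k!\,\beta_k(s,\rho)^2.
\]
\item[(ii)] $\PP_\rho$-almost surely, for every $s\in I_k(\rho)$ with $\liminf_nSR_n\ge s$,
\[
\limsup_{n\to\infty}\frac{|D_n|}{\ell_n^k}\ge2^{1-k}\beta_k(s,\rho).
\]
\end{enumerate}
Conversely, let $s(\cdot)$ be continuous on $\R\setminus\{0\}$ with $s(\rho)\in I_k(\rho)$. For each of the two bounds there is a learner that, for every $\rho\ne0$, has $SR_n\to s(\rho)$ almost surely and attains the bound with equality.
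\end{theorem}

The case $k=1$, $s=\SRor$ limits any improvement of the multiplier guarantee of Chen, Yu and Zhao (2026). For almost every $\rho$ at which a learner's Sharpe ratio converges almost surely to $\SRor$,
\[
\limsup_n n\,\E_\rho D_n^2\ge\frac{\rho^2}{(e^{\rho^2}-1)^2},\qquad
\limsup_n\frac{|D_n|}{\ell_n}\ge\frac{|\rho|}{e^{\rho^2}-1}\quad\text{a.s.}
\]
These bounds hold whatever the step sizes, the temperature, the filter or the multiplier update.

\subsection{Closed-Form Optimal Learners}

Let $\He_j$ be the monic Hermite polynomials, so that $e^{hy-h^2/2}=\sum_jh^j\He_j(y)/j!$. Choose a continuous function $\alpha:\R\setminus\{0\}\to[0,1]$, a monic polynomial $p(t)=\sum_{j=0}^kp_jt^j$, and positive numbers $\epsilon_n\to0$. Write $m=m_n$ and $Z=Z_{n+1}$. If $|m|<1/n$, set $g_n=0$. Otherwise set
\begin{align}
g_n&=1-\frac{\alpha(m)}{(-m)^k}\sum_{j=0}^kp_j\epsilon_n^{k-j}\He_j(Z-m)-d_n\sum_{j>k}\frac{(-m)^j}{j!}\He_j(Z-m),\label{eq:learner}\\
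d_n&=\frac1{S_{k+1}(m)}\left(1-\alpha(m)\frac{\epsilon_n^k\,p(-m/\epsilon_n)}{(-m)^k}\right).\notag
\end{align}

\begin{proposition}\label{prop:learner}
Formula~\eqref{eq:learner} defines a learner, and each $g_n$ is the gain of a square-integrable self-financing portfolio. For every $\rho\ne0$, $SR_n\to V_k(\alpha(\rho),\rho)^{-1/2}$ almost surely. For large $n$, on the event $\{|m_n-\rho|\le|\rho|/2\}$,
\begin{equation}\label{eq:expansion}
D_n=-\frac{\alpha(m_n)}{(-m_n)^k}\,\epsilon_n^k\,p\Bigl(\frac{\rho-m_n}{\epsilon_n}\Bigr)+O\bigl(|\rho-m_n|^{k+1}\bigr),
\end{equation}
with a nonrandom implied constant. The complementary event contributes an exponentially small amount to $\E_\rho D_n^2$.
\end{proposition}

The choice $\alpha\equiv0$ gives Theorem~\ref{thm:rates}(ii). For $k=1$ its position is
\[
u_t=\frac{(z-x_0)\,m}{\sigma\,(e^{m^2}-1-m^2)}\left(e^{m^2-mY_t-m^2t/2}-1\right).
\]
This is a multiple of the classical plug-in position, offset by a constant holding of the opposite sign. The offset cancels the first-order effect of the estimation error and improves the target error from $n^{-1/2}$ to $n^{-1}$.

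\section{Meeting the Target on Average}

One may instead require the constraint to hold before the training data are seen. The relevant error is then
\[
\overline D_n(\rho)=\E_\rho g_n-1=\E_\rho D_n.
\]
Since $\overline D_n(0)=-1$, it can be uniformly small only away from $\rho=0$. The difficulty is visible in the simulations of Chen, Yu and Zhao (2026). For their four markets with zero stock drift, where $|\rho|\le0.2$, the learned mean lies between $1.02$ and $1.21$ against a target of $1.4$.

\begin{theorem}\label{thm:average}
Let $\rho_0>0$ and $\kappa^*=\pi^2\rho_0^2/8$.
\begin{enumerate}
\item[(i)] Every learner with $\sup_{r\in\R}\E_r|g_n|\le e^{o(n)}$ satisfies
\[
\liminf_{n\to\infty}\frac1n\log\sup_{\rho\ge\rho_0}|\overline D_n(\rho)|\ge-\kappa^*.
\]
\item[(ii)] For every $\kappa\in(0,\kappa^*)$ there is a learner, depending on $\rho_0$ and $\kappa$, such that $\sup_{r\in\R}\E_rg_n^2=O(n^3)$ and
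\[
\sup_{|\rho|\ge\rho_0}|\overline D_n(\rho)|\le e^{-\kappa n}\qquad\text{for all large }n.
\]
Moreover, $D_n\to0$ and $SR_n\to\SRor$ almost surely for every $\rho\ne0$.
\end{enumerate}
\end{theorem}

At $\rho=\rho_0$, the probability that the training mean has the wrong sign decays with exponent $\rho_0^2/2$. Theorem~\ref{thm:average} shows that the averaged constraint can be met with an exponent larger by a factor arbitrarily close to $\pi^2/4$, and by no larger factor. The lower bound is one-sided and the upper bound two-sided, so knowing the sign of the risk premium does not improve the exponent. The learner in part~(ii) adds to a plug-in portfolio a constant holding, computed from the training data, which vanishes in the limit.

\section{Conclusions}

In the one-asset Black--Scholes market, a learner cannot improve the conditional accuracy of its mean beyond $n^{-1/2}$ and keep the oracle Sharpe ratio, except on a null set of drifts. Each additional half-power of $n$ costs one term of the series for $e^{\rho^2}-1$, and closed-form portfolios attain the resulting frontier with sharp constants. Averaged over the training data, the constraint can be met with exponential accuracy, and $\pi^2\rho_0^2/8$ is the limiting exponent under a subexponential moment bound. These results are asymptotic in the number of episodes at a fixed horizon. They do not address trading constraints, transaction costs or a time-varying drift.

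\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, I. and Armstrong, T. B. (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8, 479--503.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics} 22, 581--586.
\item Chen, K., Yu, X. and Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.
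\item Cheng, Z. and Zhang, Z. (2026). Online inference for quantile distributional reinforcement learning. arXiv:2608.12973.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics} 51, 1510--1533.
\item Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proceedings of the IRE} 34, 335--348.
\item Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. \emph{Annals of Statistics} 17, 440--442.
\item Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics} 35, 36--72.
\item Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. \emph{Journal of Political Economy} 99, 225--262.
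\item Huang, Y., Jia, Y. and Zhou, X. Y. (2024). Mean--variance portfolio selection by continuous-time reinforcement learning: algorithms, regret analysis, and empirical study. arXiv:2412.16175.
\item Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.
\item Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics} 1, 277--330.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{International Conference on Machine Learning}.
\item Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.
\item Merton, R. C. (1980). On estimating the expected return on the market. \emph{Journal of Financial Economics} 8, 323--361.
\item Tenenbaum, G. and Tucsnak, M. (2007). New blow-up rates for fast controls of Schr\"odinger and heat equations. \emph{Journal of Differential Equations} 243, 70--100.
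\item Wang, H. and Zhou, X. Y. (2020). Continuous-time mean--variance portfolio selection: a reinforcement learning framework. \emph{Mathematical Finance} 30, 1273--1308.
\item Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
\item Zhou, X. Y. and Li, D. (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Applied Mathematics and Optimization} 42, 19--33.
\end{list}}

\appendix
\section{Proofs for the Conditional Target Error}

Throughout the Appendix, $\xi$ and $\xi'$ are independent standard normal variables. Learners defined only for large $n$ do not trade for small $n$.

\subsection*{Proof of Lemma~\ref{lem:chaos}}
\begin{proof}
Let $W=Z_{n+1}-r$. On episode $n+1$, the likelihood ratio of $r+h$ with respect to $r$ is
\[
e^{hW-h^2/2}=\sum_{j\ge0}\frac{h^j}{j!}\He_j(W),
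\]
with convergence in $L^2$. This gives the expansion with $c_j=\E^n_r[(g_n-1)\He_j(W)]/j!$. The variables $\He_j(W)/\sqrt{j!}$, $j\ge1$, are centered and orthonormal, so the inequality in \eqref{eq:chaos} is Bessel's. The identity follows by taking $h=-r$, since $F_n(0)=-1$ and $c_0=F_n(r)$.
\end{proof}

\subsection*{A Compactness Lemma}
All the lower bounds of Section~3 rest on the following deterministic statement.

\begin{lemma}\label{lem:compact}
Let $k\ge1$, $\rho\ne0$ and $s\in I_k(\rho)$. Let $(F_i,v_i,SR_i)$ be the functions associated with any sequence of episodes and histories of a learner. Suppose that
\[
r_i\to\rho,\qquad 0<\epsilon_i\to0,\qquad F_i(r_i)\to0,\qquad SR_i(r_i)\ge s.
\]
Put $f_i(t)=\epsilon_i^{-k}F_i(r_i+\epsilon_it)$. Then there are polynomials $P_i$ of degree at most $k$ such that $f_i-P_i\to0$ locally uniformly. Every subsequential limit of $(P_i)$ has a $t^k$-coefficient of modulus at least $\beta_k(s,\rho)$.
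\end{lemma}

\begin{proof}
The assumptions give $\limsup_iv_i(r_i)\le s^{-2}$. Let $c_{i,j}$ be the coefficients of Lemma~\ref{lem:chaos} at $r_i$, and set $P_i(t)=\sum_{j\le k}c_{i,j}\epsilon_i^{j-k}t^j$. By \eqref{eq:chaos} and Cauchy--Schwarz,
\[
|f_i(t)-P_i(t)|\le\epsilon_i^{-k}\sqrt{v_i(r_i)\,S_{k+1}(\epsilon_it)}=O(\epsilon_i)
\]
for bounded $t$.

Suppose $P_i$ converges along a subsequence to a polynomial with $t^k$-coefficient $b$. Along it, $c_{i,j}\to0$ for $j<k$ and $c_{i,k}\to b$. Put $\alpha=-b(-\rho)^k$. The identity in \eqref{eq:chaos} yields $\sum_{j>k}c_{i,j}(-r_i)^j\to-(1-\alpha)$. Applying Cauchy--Schwarz to this sum, and then the inequality in \eqref{eq:chaos}, we obtain
\[
s^{-2}\ge k!\,b^2+\frac{(1-\alpha)^2}{S_{k+1}}=V_k(\alpha,\rho).
\]
Hence $\alpha\ge\alpha_k(s,\rho)$, and $|b|=\alpha/|\rho|^k\ge\beta_k(s,\rho)$.
\end{proof}

\subsection*{Proof of Theorems~\ref{thm:rates}(i) and~\ref{thm:constants}(i)}
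\begin{proof}
\textbf{Step 1: the null set.}
For $M\in\mathbb N$, let $\psi_{n,M}(r)=\E_r\min\{n^kF_n(r)^2,M\}$. Fix $\rho\ne0$ that is a Lebesgue point of each of the bounded Borel functions $\sup_{n\ge N}\psi_{n,M}$, $M,N\in\mathbb N$. Almost every $\rho$ has this property.

For $K>0$, let $\pi_n$ be the normal law with mean $\rho$ and variance $K/n$. Gaussian averages of a bounded function converge to its value at a Lebesgue point. Applying this to $\sup_{n\ge N}\psi_{n,M}$ and letting $N\to\infty$ gives
\begin{equation}\label{eq:lebesgue}
\limsup_n\int\psi_{n,M}\,d\pi_n\le\limsup_n\psi_{n,M}(\rho).
\end{equation}

\textbf{Step 2: a polynomial extremal problem.}
Fix $s\in I_k(\rho)$, and put $\beta=\beta_k(s,\rho)$ and $\tau^2=K/(K+1)$. Define
\[
\Lambda_M=\inf_P\E\min\{P(\tau\xi)^2,M\},
\]
where $P$ ranges over real polynomials of degree at most $k$ whose $t^k$-coefficient has modulus at least $\beta$.

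Any sequence of polynomials of degree at most $k$ has a subsequence along which one of two things happens. Either the coefficients converge, or their norm tends to infinity and the normalized polynomials converge to a nonzero polynomial. In the second case the modulus tends to infinity off a finite set. Apply this dichotomy and Fatou's lemma to near-minimizers, first for fixed $M$ and then as $M\to\infty$. We find
\begin{equation}\label{eq:Lambda}
0<\Lambda_M\le M,\qquad \liminf_{M\to\infty}\Lambda_M\ge\inf_P\E P(\tau\xi)^2=k!\,\beta^2\tau^{2k}.
\end{equation}
The last equality is the orthogonality of the Hermite polynomials.

\textbf{Step 3: the local Bayes risk.}
Let $\overline\PP_n=\int\PP_r\,\pi_n(dr)$ on $\F_n$, and let $T_n=\sqrt n(m_n-\rho)$. Given the history, the posterior law of $\sqrt n(r-\rho)$ is that of $\tau^2T_n+\tau\xi$. With $f_n(t)=n^{k/2}F_n(\rho+t/\sqrt n)$, the integral $\int\psi_{n,M}\,d\pi_n$ is therefore the $\overline\PP_n$-expectation of
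\[
\mathcal R_n=\E_\xi\min\{f_n(\tau^2T_n+\tau\xi)^2,M\}.
\]
Consider the $\F_n$-measurable event
\[
E_n=\{SR_n(\rho)\ge s,\ |F_n(\rho)|\le n^{-1/4}\}.
\]
For each $L$, we claim that $\mathcal R_n\ge\Lambda_M-o(1)$ uniformly on $E_n\cap\{|T_n|\le L\}$. Take any sequence of such histories with $n\to\infty$, and apply Lemma~\ref{lem:compact} with $r_i=\rho$ and $\epsilon_i=n^{-1/2}$. Pass to a subsequence along which $T_n$ converges and the dichotomy of Step~2 holds for the approximating polynomials. If their coefficients diverge, then $\mathcal R_n\to M\ge\Lambda_M$. If they converge, then $\lim\mathcal R_n\ge\Lambda_M$, because translation preserves the $t^k$-coefficient. This proves the claim.

Under $\overline\PP_n$, $T_n$ is centered normal with variance $1+K$. Letting $L\to\infty$ and using \eqref{eq:lebesgue}, we obtain
\begin{equation}\label{eq:master}
\limsup_n\E_\rho\min\{n^kD_n^2,M\}\ge\Lambda_M\limsup_n\overline\PP_n(E_n).
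\end{equation}

\textbf{Step 4: conclusion.}
On $\F_n$,
\[
\frac{d\overline\PP_n}{d\PP_\rho}=(1+K)^{-1/2}e^{\tau^2T_n^2/2}.
\]
This density is bounded below by a positive constant. Its $\PP_\rho$-law does not depend on $n$, so it is also uniformly integrable.

If $n^{k/2}D_n\to0$ in probability, the left side of \eqref{eq:master} vanishes. Hence $\overline\PP_n(E_n)\to0$, and so $\PP_\rho(E_n)\to0$. Since $\PP_\rho(|D_n|>n^{-1/4})\to0$, it follows that $\PP_\rho(SR_n\ge s)\to0$ for every $s\in I_k(\rho)$. This is Theorem~\ref{thm:rates}(i).

For Theorem~\ref{thm:constants}(i), we may assume that $n^k\E_\rho D_n^2$ is bounded. Define $E_n$ with some $s'\in(\sqrt{S_{k+1}},s)$ in place of $s$. Then $\PP_\rho(E_n)\to1$, and hence $\overline\PP_n(E_n)\to1$. By \eqref{eq:master} and \eqref{eq:Lambda},
\[
\limsup_nn^k\E_\rho D_n^2\ge k!\,\beta_k(s',\rho)^2\tau^{2k}.
\]
Let $K\to\infty$ and $s'\uparrow s$.
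\end{proof}

\subsection*{Proof of Theorem~\ref{thm:constants}(ii)}
\begin{proof}
\textbf{Step 1: reduction.}
Give $\rho$ a standard normal prior, and let $\overline\PP$ be the joint law of $\rho$ and all episodes. By Fubini's theorem it suffices to prove the assertion $\overline\PP$-almost surely.

Take positive rationals $s,B$ and a compact interval $I\not\ni0$ with rational endpoints, such that $s\in I_k(r)$ and $B<2^{1-k}\beta_k(s,r)$ for all $r\in I$. Define the random sets
\[
A_n=\{r\in I:\ |F_n(r)|\le B\ell_n^k,\ SR_n(r)\ge s\}.
\]
If the assertion fails, then by continuity of $\beta_k$ there is such a triple $(s,B,I)$ with $\rho\in A_n$ for all large $n$. We show that this event is null for each triple. Fix $c\in(0,1)$ with
\[
B<2^{1-k}c^k\min_{r\in I}\beta_k(s,r).
\]

\textbf{Step 2: $A_n$ has a gap.}
Let $\overline m_n=nm_n/(n+1)$ be the posterior mean. Divide $[\overline m_n-c\ell_n,\overline m_n+c\ell_n]$ into $J$ equal cells. We claim that there is a $J$ such that, for all large $n$ and all histories, some cell is disjoint from $A_n$.

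Otherwise there are $J_i\to\infty$, $n_i\to\infty$ and histories for which every cell meets $A_{n_i}$. Choose $r_i\in A_{n_i}$ in a cell containing $\overline m_{n_i}$, and pass to a subsequence with $r_i\to r\in I$. Apply Lemma~\ref{lem:compact} at $r$ with $\epsilon_i=\ell_{n_i}$. Then $|f_i|\le B$ on sets that become dense in $[-c,c]$. Lagrange interpolation at $k+1$ separated points shows that the coefficients of $P_i$ are bounded. A subsequential limit $P$ satisfies $|P|\le B$ on $[-c,c]$. By Chebyshev's extremal theorem, its $t^k$-coefficient has modulus at most $2^{k-1}B/c^k<\beta_k(s,r)$. This contradicts Lemma~\ref{lem:compact}.

For large $n$, let $C_n$ be the leftmost cell whose intersection with $A_n$ has Lebesgue measure zero. By Fubini's theorem, $C_n$ is $\F_n$-measurable. The posterior has a density, so $\overline\PP(\rho\in C_n\cap A_n)=0$.

\textbf{Step 3: $\rho$ falls in the gap infinitely often.}
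Choose an integer $K$ with $\sqrt K>3J/c$ and $c^2K/(K-1)<1$. Let $H_n\in\F_{Kn}$ be the event that $\overline m_{Kn}$ lies in the middle third of $C_n$. Given $\F_n$, the increment $\overline m_{Kn}-\overline m_n$ is centered normal with variance
\[
\tau_n^2=\frac1{n+1}-\frac1{Kn+1}\sim\frac{K-1}{Kn}.
\]
Hence, for large $n$,
\[
\overline\PP(H_n\mid\F_n)\ge\frac{2c\ell_n}{3J\sqrt{2\pi}\,\tau_n}\exp\Bigl\{-\frac{c^2\ell_n^2}{2\tau_n^2}\Bigr\}\ge\frac1{\log n}.
\]
These bounds are not summable along $n=K^i$. By L\'evy's conditional Borel--Cantelli lemma, $H_{K^i}$ occurs infinitely often almost surely. By the law of the iterated logarithm, eventually
\[
|\overline m_{Kn}-\rho|\le\frac{2\ell_n}{\sqrt K}<\frac{2c\ell_n}{3J},
\]
and the right side is a third of the cell length. Thus, almost surely, $\rho\in C_n$ and therefore $\rho\notin A_n$ for infinitely many $n$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:learner} and of the Attainability Statements}
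\begin{proof}
Fix a history with $|m|\ge1/n$. The infinite sum in \eqref{eq:learner} equals $e^{-m(Z-m)-m^2/2}$ minus a polynomial in $Z$. So $g_n$ is square-integrable for every $r$. Since $\E_r^n\He_j(Z-m)=(r-m)^j$,
\begin{equation}\label{eq:response}
F_n(m+h)=-\frac{\alpha(m)}{(-m)^k}\epsilon_n^k\,p(h/\epsilon_n)-d_n\sum_{j>k}\frac{(-mh)^j}{j!}.
\end{equation}
Taking $h=-m$ gives $F_n(0)=-1$, which is the budget constraint.

Let $G(t,y)$ be the expectation of $g_n$ when $Z=y+\sqrt{1-t}\,\xi$. Then $G$ solves the backward heat equation and $G(0,0)=0$. By It\^o's formula, the position $u_t=(z-x_0)\partial_yG(t,Y_t)/\sigma$ generates $g_n$. It is square-integrable because $\partial_yG$ grows at most exponentially in $y$.

On $\{|m-\rho|\le|\rho|/2\}$ the numbers $d_n$ are uniformly bounded, so \eqref{eq:response} gives \eqref{eq:expansion}. For all $|m|\ge1/n$, Hermite orthogonality and $S_{k+1}(m)\ge q_{k+1}(m)$ give $(\E_m^ng_n^2)^{1/2}\le Cn^{2k+1}$. By Cauchy--Schwarz with the likelihood ratio,
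\[
|D_n|\le1+Cn^{2k+1}e^{(m-\rho)^2/2}.
\]
As $m-\rho$ is centered normal with variance $1/n$, the event $\{|m-\rho|>|\rho|/2\}$ contributes an exponentially small amount to $\E_\rho D_n^2$.

Almost surely, $m_n\to\rho$ and $d_n\to(1-\alpha(\rho))/S_{k+1}$. As a function of $Z$, the gain $g_n$ then converges in $L^2$ of the normal law with mean $\rho$ and variance one to
\[
1-\frac{\alpha(\rho)}{(-\rho)^k}\He_k(Z-\rho)-\frac{1-\alpha(\rho)}{S_{k+1}}\sum_{j>k}\frac{(-\rho)^j}{j!}\He_j(Z-\rho).
\]
This limit has mean one and variance $V_k(\alpha(\rho),\rho)$. The proposition follows.

Taking $\alpha\equiv0$ proves Theorem~\ref{thm:rates}(ii). For the converse in Theorem~\ref{thm:constants}, take $\alpha(r)=\alpha_k(s(r),r)$, so that $SR_n\to s(\rho)$ almost surely.

With $p=\He_k$ and $\epsilon_n=n^{-1/2}$, \eqref{eq:expansion} and dominated convergence give
\[
n^k\E_\rho D_n^2\to\beta_k^2\,\E\,\He_k(\xi)^2=k!\,\beta_k^2.
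\]
Next let $p$ be the monic Chebyshev polynomial of degree $k$, and let $\epsilon_n=\ell_n$. Then $\max_{[-1,1]}|p|=|p(\pm1)|=2^{1-k}$. The law of the iterated logarithm gives $\limsup_n|\rho-m_n|/\ell_n=1$. So \eqref{eq:expansion} yields $\limsup_n|D_n|/\ell_n^k=2^{1-k}\beta_k$ almost surely.
\end{proof}

\section{Proofs for the Averaged Target Error}

We use two classical facts; see Koosis (1988, Chapter~III).

\emph{Poisson inequality.} If $\Psi$ is bounded and continuous on $\{\operatorname{Re}\lambda\ge0\}$ and analytic inside, then for $a>0$
\begin{equation}\label{eq:poisson}
\log|\Psi(a+it)|\le\frac a\pi\int_\R\frac{\log|\Psi(iy)|}{a^2+(y-t)^2}\,dy.
\end{equation}

\emph{Paley--Wiener theorem.} If an entire function of exponential type $\tau$ is square-integrable on $\R$, then its Fourier transform is supported in $[-\tau,\tau]$.

\subsection*{Proof of Theorem~\ref{thm:average}(i)}
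\begin{proof}
\textbf{Step 1: an entire function.}
Let $N=n+1$ and $M=1+\sup_r\E_r|g_n|=e^{o(N)}$. Define
\[
f(\zeta)=1-\E_0\Bigl[g_n\exp\Bigl\{\zeta\sum_{i\le N}Z_i-\frac{N\zeta^2}2\Bigr\}\Bigr].
\]
This function is entire, equals $-\overline D_n$ on $\R$, and satisfies
\[
f(0)=1,\qquad |f(x+iy)|\le Me^{Ny^2/2}.
\]
Suppose the claim fails. Then for some $\kappa>\kappa^*$ and infinitely many $N$, we have $|f|\le e^{-N\kappa}$ on $[\rho_0,\infty)$. We consider only such $N$.

Choose $\eta>0$ with $\kappa>(1+\eta)\kappa^*$, and put $\omega(t)=\min\{t^2/(2+2\eta),\kappa\}$. Then
\[
\frac1\pi\int_\R\frac{\omega(t)}{t^2}\,dt=\frac2\pi\sqrt{\frac{2\kappa}{1+\eta}}>\rho_0.
\]
By monotone convergence, there is $a>0$ with $a^2<\eta\kappa$ and
\[
\delta:=\frac a\pi\int_\R\frac{\omega(t)}{a^2+t^2}\,dt-a\rho_0>0.
\]

\textbf{Step 2: its Laplace transform.}
Define
\[
\Phi(\lambda)=\int_\R f(x)e^{-\eta Nx^2/2+N\lambda x}\,dx=\Phi_-(\lambda)+\Phi_+(\lambda),
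\]
where the integral is split at $x=\rho_0$. Let $N\ge2\pi/\eta$ and $\lambda=u+it$. Moving the line of integration to $\operatorname{Im}\zeta=t/(1+\eta)$ gives the first bound below. The bound for $f$ on $[\rho_0,\infty)$ gives the second:
\begin{equation}\label{eq:Phi}
|\Phi(u+it)|\le M\exp\Bigl\{\frac{Nu^2}{2\eta}-\frac{Nt^2}{2+2\eta}\Bigr\},\qquad
|\Phi_+(u+it)|\le\exp\Bigl\{\frac{Nu^2}{2\eta}-N\kappa\Bigr\}.
\end{equation}
In particular, $|\Phi_-(it)|\le2Me^{-N\omega(t)}$.

The function $e^{-N\rho_0\lambda}\Phi_-(\lambda)$ is bounded on the closed right half-plane, so \eqref{eq:poisson} applies to it. Since $\omega$ is even and nondecreasing in $|t|$, its Poisson integral at height $a$ is smallest at $t=0$. Hence $|\Phi_-(a+it)|\le2Me^{-N\delta}$ for all $t$. Together with \eqref{eq:Phi} and $a^2<\eta\kappa$, this gives
\begin{align*}
|\Phi(a+it)|&\le2Me^{-N\delta}+e^{-N\kappa/2}&&\text{for all }t,\\
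|\Phi(a+it)|&\le Me^{-Nt^2/(4+4\eta)}&&\text{for }t^2\ge(2+2\eta)\kappa.
\end{align*}
By Fourier inversion and $M=e^{o(N)}$,
\[
1=f(0)=\frac N{2\pi}\int_\R\Phi(a+it)\,dt\longrightarrow0,
\]
which is a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:average}(ii)}
\begin{proof}
Choose $H>0$ with $\kappa<H^2/2<\kappa^*$, so that $2H/\pi<\rho_0$. Constants may depend on $\rho_0$ and $H$, and $n$ is large.

\textbf{Step 1: decomposing a truncated parabola.}
Put $\omega(t)=\frac12\min\{t^2,H^2\}$. For $b>0$, put
\[
\omega_b(t)=b-\sqrt{(b^2-t^2)_+}=\int_0^{\min\{|t|,b\}}\frac{y\,dy}{\sqrt{b^2-y^2}}.
\]
The measure $L(db)=\frac2\pi\,b\,(H^2-b^2)^{-1/2}\,db$ on $(0,H)$ has mass $2H/\pi$. It satisfies $\int_y^H(b^2-y^2)^{-1/2}L(db)=1$ for $0<y<H$. By Tonelli's theorem, $\omega=\int\omega_b\,L(db)$.

We discretize this identity. Fix $\varepsilon\in(0,1)$. For $b\le H$ we have $\omega_b\le2\omega/b$, and $\int b^{-1}L(db)<\infty$. So discarding a small interval $(0,b_0)$ loses at most $\varepsilon\omega$.

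Split $[b_0,H]$ into finitely many intervals whose endpoints have ratio at most $1+\varepsilon$, and move the mass of each interval to its left endpoint. Since $\omega_b(t)=b\,\omega_1(t/b)$ and $\omega_1$ is nondecreasing in $|t|$, this loses at most a factor $1+\varepsilon$. Finally, multiply all masses by a fixed factor in $(1,\pi\rho_0/(2H))$, and take $\varepsilon$ small. We obtain $\eta\in(0,1/2)$ and positive numbers $b_j,L_j$, $1\le j\le J$, with
\begin{equation}\label{eq:atoms}
\sum_jL_j<\rho_0,\qquad \sum_jL_j\,\omega_{b_j}\ge\frac{\omega}{1-2\eta}.
\end{equation}

\textbf{Step 2: the error profile.}
Define
\[
Q(t)=\Bigl(\frac{\sin t}t\Bigr)^2\prod_{j=1}^J\left(\frac{\cos\bigl(\frac n2L_j\sqrt{t^2-b_j^2}\bigr)}{\cosh(\frac n2L_jb_j)}\right)^2.
\]
This function is even, entire and nonnegative on $\R$. Its exponential type is at most $2+n\sum_jL_j<n\rho_0$.

For real $t$, the $j$th quotient has modulus at most $2e^{-nL_j\omega_{b_j}(t)/2}$. For $|t|\le b_j$, it is at least $e^{-nL_j\omega_{b_j}(t)/2}$. By \eqref{eq:atoms},
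\[
Q(t)\le4^J\Bigl(\frac{\sin t}t\Bigr)^2e^{-n\omega(t)/(1-2\eta)}.
\]
Since $\omega_b(t)\le t^2/b$, the function $Q$ is also bounded below by a positive constant on $|t|\le n^{-1/2}$. Therefore $I:=\int_{-H}^HQ\,dt\ge C^{-1}n^{-1/2}$. Set
\[
f(\zeta)=\frac{e^{-\eta n\zeta^2/2}}{I}\int_{-H}^HQ(t)\cos(nt\zeta)\,dt,
\]
so that $f(0)=1$.

By the Paley--Wiener theorem, $\int_\R Q(t)\cos(ntx)\,dt=0$ for real $|x|\ge\rho_0$. For such $x$,
\begin{equation}\label{eq:small}
|f(x)|\le I^{-1}\int_{|t|>H}Q\,dt\le C\sqrt n\,e^{-nH^2/2}\le e^{-\kappa n}.
\end{equation}
The Gaussian bound for $Q$ on $[-H,H]$ and the inequality $|\cos(nt(x+iy))|\le e^{n|ty|}$ give
\[
|f(x+iy)|\le C\exp\bigl\{(1-\eta)ny^2/2-\eta nx^2/2\bigr\}.
\]
Hence $\chi(m)=\E f(m+i\xi/\sqrt n)$ is well defined. It is real by the symmetry of $\xi$. Moreover,
\begin{equation}\label{eq:chi}
|\chi(m)|\le Ce^{-\eta nm^2/2},\qquad \E_r\chi(m_n)=\E f\bigl(r+(\xi'+i\xi)/\sqrt n\bigr)=f(r).
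\end{equation}
The last equality follows from the rotation invariance of $\xi'+i\xi$ and the mean value property.

\textbf{Step 3: a plug-in gain.}
Let
\[
g^\circ(m,Z)=\frac{1-e^{-mZ-m^2/2}}{1-e^{-m^2}+1/n}.
\]
We apply it with $m=m_{n-1}$, so that its mean can be estimated without bias from the $n$ training episodes. Indeed, given $m_n=m$, the pair $(m_{n-1},Z_n)$ has the law of $(m-V/(n-1),\,m+V)$, where $V=\sqrt{1-1/n}\,\xi$. Thus the function
\[
\gamma(m)=\E\,g^\circ\bigl(m-V/(n-1),\,m+V\bigr)
\]
satisfies $\E_r\gamma(m_n)=\E_rg^\circ(m_{n-1},Z_n)=\E_rg^\circ(m_{n-1},Z_{n+1})$ for every $r$.

For $n\ge31$, the exponent in the numerator of the integrand is at most
\[
-\tfrac32m^2+|mV|+\frac{V^2}{n-1}\le\frac{\xi^2}5.
\]
The numerator is therefore bounded in $L^2$, uniformly in $m$ and $n$. Hence $|\gamma|\le Cn$.

Now let $m$ vary with $n$ and converge to some $\bar m\neq0$. The event $|\xi|>\sqrt n$ contributes $o(1)$ to $\gamma(m)$, by Cauchy--Schwarz. On its complement the denominator converges uniformly to $1-e^{-\bar m^2}$. By dominated convergence,
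\[
\gamma(m)\to\frac{1-\E e^{-\bar m(\bar m+\xi)-\bar m^2/2}}{1-e^{-\bar m^2}}=1.
\]
So $\gamma\to1$ locally uniformly on $\R\setminus\{0\}$.

\textbf{Step 4: the correction.}
Put $\psi=1-\chi-\gamma$. By \eqref{eq:chi} and Step~3, $|\psi|\le Cn$, and $\psi\to0$ locally uniformly on $\R\setminus\{0\}$. Also $\E_0\psi(m_n)=1-f(0)-0=0$. Hence the following two expressions agree:
\[
\varphi(m)=ne^{nm^2/2}\int_m^\infty\psi(y)e^{-ny^2/2}\,dy=-ne^{nm^2/2}\int_{-\infty}^m\psi(y)e^{-ny^2/2}\,dy.
\]
Using the first for $m\ge0$ and the second for $m<0$, we get
\[
|\varphi(m)|\le Cn\min\{\sqrt n,1/|m|\}.
\]
Splitting the integrals at distance one from $m$ gives
\[
|m\varphi(m)|\le\sup_{|m|\le|y|\le|m|+1}|\psi(y)|+Cne^{-n/2}.
\]
So $\varphi\to0$ locally uniformly on $\R\setminus\{0\}$.

The function $\varphi$ solves Stein's equation $m\varphi-\varphi'/n=\psi$. Both $\varphi$ and $\varphi'$ are bounded for fixed $n$. Gaussian integration by parts therefore yields $\E_r\psi(m_n)=r\,\E_r\varphi(m_n)$.

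\textbf{Step 5: the learner.}
Define
\[
g_n=g^\circ(m_{n-1},Z_{n+1})+\varphi(m_n)Z_{n+1}.
\]
It satisfies Definition~\ref{def:learner}. It is the gain of a plug-in portfolio together with the constant holding $(z-x_0)\varphi(m_n)/\sigma$. For every $r$,
\[
\E_rg_n=\E_r\gamma(m_n)+\E_r\psi(m_n)=1-f(r).
\]
Thus $\overline D_n=-f$, and \eqref{eq:small} gives the required accuracy.

For the moment bound, note that $\E_r^n(e^{-mZ_{n+1}-m^2/2})^2=e^{(m-r)^2-r^2}$. At $m=m_{n-1}$ this has bounded expectation, uniformly in $r$. So $\E_rg^\circ(m_{n-1},Z_{n+1})^2\le Cn^2$. The correction has second moment
\[
(1+r^2)\,\E_r\varphi(m_n)^2\le\E_r\bigl[\varphi(m_n)^2\bigl(1+2m_n^2+2(m_n-r)^2\bigr)\bigr]\le Cn^3.
\]

Finally, let $\rho\ne0$. Almost surely, $m_{n-1}\to\rho$ and $\varphi(m_n)\to0$. As a function of $Z_{n+1}$, the gain $g_n$ then converges in $L^2$ of the normal law with mean $\rho$ and variance one to the oracle gain \eqref{eq:oracle}. Hence $D_n\to0$ and $SR_n\to\SRor$ almost surely.
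\end{proof}

\end{document}
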